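# The degree threshold for efficient estimation in networks observed through edge nominations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nomination stochastic block model of Li, Levina and Zhu, each node distorts the community connection probabilities by an unknown factor and an unknown exponent. Ratios of log connection probabilities survive this distortion. We ask how large the average degree $d$ must be for these ratios to be estimable at the rate $(nd)^{-1/2}$ that would be available if the distortions were known. With $K\ge3$ communities, the threshold is $(\log n)^{2/K+o(1)}$ for almost all ratios, and is exactly of order $(\log n/\log\log n)^{2/K}$ for badly approximable ones. Above the threshold, we construct an asymptotically normal estimator that attains the Cramér–Rao bound. It does not need the community labels, although the threshold lies far below the degree at which they can be recovered exactly. Below the threshold, we give upper and lower bounds on the loss of accuracy, whose exponents match up to constants in the badly approximable case.

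## 1 Introduction

Many social networks are recorded by asking people to name their contacts. Such networks often have communities, and the stochastic block model (Holland et al., 1983) summarizes the relations between communities in a matrix $B$ of connection probabilities. Respondents, however, differ in how many contacts they name and in how strongly they favor close ones. The nomination stochastic block model (NSBM) of Li, Levina and Zhu (2020) describes these differences by two parameters per node. Their Theorem 3 shows that, given the labels, a moment estimator recovers the parameters to within $1/\log n$ when the average degree $d$ is at least of order $\log^4n$.

The network contains about $nd$ edges, so one would hope to learn about $B$ at the rate $(nd)^{-1/2}$. The obstacle is that each node's preferences are seen through only about $d$ edges. This is an incidental parameter problem (Neyman and Scott, 1948), and it raises a question of survey design: *how many names must each respondent give before unknown preferences stop affecting the rate?*

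There is a large literature on incidental parameters. Bias corrections of fixed order (Hahn and Newey, 2004; Chen et al., 2021) need the number of observations per unit to grow like a power of $n$. Dhaene and Weidner (2023) and Beyhum et al. (2026) develop corrections of unbounded order, but even a bias of $e^{-cd}$ becomes negligible only when $d$ is of order $\log n$. In special models the nuisance parameters can be eliminated exactly (Andersen, 1970; Bonhomme, 2012). The closest example is the item response model of Verhelst and Glas (1995), where known integer slopes make conditioning possible. Without such structure the information may be zero (Chamberlain, 2010).

Our answer involves Diophantine approximation. Johnstone and Raimondo (2004) used it to find deconvolution rates, which depend on the arithmetic of a known kernel width. Coman and Poletsky (2010) showed that it governs how small a polynomial can be on the curve $(e^z,e^{\alpha z})$. This is the curve traced by the NSBM when $K=3$, and their theorem is the nearest analytic precedent for our bounds.

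In this paper, we show that about $(\log n)^{2/K}$ nominations per node are necessary and sufficient, for almost every $B$. More communities therefore lower the threshold. The necessity holds even with known labels, and the sufficiency holds with unknown labels and with the optimal asymptotic variance.

Section 2 introduces the target parameters and the algorithms. Section 3 states their properties and the lower bound. Section 4 concludes with a discussion, and the Appendix contains all proofs.

## 2 Parameter estimation with unknown nomination preferences

### 2.1 The model and its connection ratios

Fix $K\ge3$. Node $i$ has label $c_i\in\{1,\dots,K\}$, and community $G_k$ has $n_k$ nodes. Under the NSBM, the entries of the $n\times n$ adjacency matrix $\tilde A$ are independent Bernoulli variables with means
$$\tilde P_{ij}=\theta_iB_{c_ic_j}^{\lambda_i},\qquad B_{kk}=1 .$$
The matrix $B$ need not be symmetric. Raising its $k$th row to a power, and dividing the $\lambda_i$ in $G_k$ by that power, leaves $\tilde P$ unchanged. Li, Levina and Zhu remove this freedom by requiring the $\lambda_i$ to average one in each community. The features of $B$ that do not depend on such a convention are the ratios of logarithms within a row.

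Different rows have separate parameters, so we study the first. Assume $B_{1l}>0$ for all $l$ and $B_{12}\ne1$. For $i\in G_1$, put
$$r_l=\frac{\log B_{1l}}{\log B_{12}},\qquad t_i=\lambda_i\log B_{12},\qquad\text{so that}\quad \tilde P_{ij}=\theta_i\exp(t_ir_{c_j}).$$
Thus $r_l$ is the distance from community 1 to community $l$, in units of the distance to community 2. Since $r_1=0$ and $r_2=1$, the target is $r=(r_3,\dots,r_K)\in\mathbb R^s$, where $s=K-2$.

Given the labels, all information about $r$ is in the counts $N_{il}=\sum_{j\in G_l}\tilde A_{ij}$, $i\in G_1$. Their means $\mu_{il}=n_l\theta_ie^{t_ir_l}$ will be of order $d$.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the distance in that norm to the nearest integer vector, and $\|\cdot\|_p$ for the $L^p$ norm. For $y\in\mathbb R^K$, $\rho\in\mathbb R^s$ and a function $g$, let
$$y_+=\sum_ly_l,\quad y_\perp=(y_3,\dots,y_K),\quad S_\rho(y)=y_2+\rho\cdot y_\perp,\quad \Gamma[g]=\frac1n\sum_{i\in G_1}g(N_i).$$

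### 2.2 Estimation by interpolation

The counts are nearly Poisson, and for Poisson counts $(N_+,S_r(N))$ is sufficient for $(\theta,t)$. For almost every $r$, however, this pair determines $N$, so conditioning on it leaves no information. We instead compare count vectors whose values of $S_r$ are close, and remove the discrepancy by interpolation.

Let $\mathcal X=[2D,C_1D]^K$ be a box; all tuning parameters are specified in Section 3. For $v\in\mathbb Z^K$ with $v_+=0$ and $|v|\le D$, define
$$\ell_v(y)=\mathbf 1(y-v\in\mathcal X)\prod_{l=1}^K\frac{y_l!}{(y_l-v_l)!\,n_l^{v_l}} .$$
For Poisson counts and any function $f$, shifting the summation index gives
$$\mathbb E[\ell_v(N)f(N-v)]=e^{tS_r(v)}\,\mathbb E[\ell_0(N)f(N)].\tag{1}$$
The factor $e^{tS_r(v)}$ is free of $\theta$. We remove $t$ by combining many shifts $v$.

Let $u_3,\dots,u_K$ be the coordinate vectors of $\mathbb R^s$, and let $u\in\{\pm u_3,\dots,\pm u_K\}$. Consider real weights $a_v=a_v^{\rho,u}$ on the set
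$$\{v\in\mathbb Z^K:\ v_+=0,\ |v_\perp-Vu|\le W,\ |S_\rho(v)|\le m\}.$$
Call them *admissible* if
$$\sum_va_vS_\rho(v)^k=\mathbf 1(k=0)\quad(0\le k<J),\qquad \sum_v|a_v|e^{R|S_\rho(v)|}\le2 .\tag{2}$$
Finding such weights is a linear program.

**Algorithm 1 (Interpolation estimator).**

1. Form a grid of mesh $\eta=1/(W\sqrt n)$ in the parameter set. Keep the points $\rho$ that have admissible weights for every $u$.
2. For these points, set $g_{\rho,u}=\ell_0-\sum_va_v^{\rho,u}\ell_v$ and $\mathcal M(\rho)=\max_u\Gamma[g_{\rho,u}]$.
3. Return a minimizer $\hat r$ of $\mathcal M$.

A rough count explains the threshold. Given $N_+$, there are about $d^{(K-1)/2}$ typical count vectors, and their values of $S_r$ fill an interval of length $\sqrt d$. The spacing is therefore about $d^{-s/2}$. Over a range of length $d$ this gives $d^{K/2}$ interpolation points, and a bias of about $\exp(-cd^{K/2}\log d)$. The threshold is where this reaches $n^{-1/2}$.

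### 2.3 An efficient one-step correction

Let $U_\rho$ be the $K\times s$ matrix with $U_\rho x=(\rho\cdot x-\sum_jx_j,\,-\rho\cdot x,\,x)$. The columns of $U_r$ span the orthogonal complement of the nuisance directions $(1,\dots,1)$ and $(r_1,\dots,r_K)$. For Poisson counts with known labels, the Cramér–Rao bound for $r$ with all $(\theta_i,t_i)$ unknown is therefore $\mathcal I_n^{-1}$, where
$$\mathcal I_n=\sum_{i\in G_1}t_i^2\,\{U_r^T\operatorname{diag}(1/\mu_i)U_r\}^{-1}.$$
For $x\in\mathcal X$, set $\hat t(x)=\log\{x_2n_1/(x_1n_2)\}$ and $\Omega_\rho(x)=\hat t(x)\{U_\rho^T\operatorname{diag}(d/x)U_\rho\}^{-1}$.

**Algorithm 2 (One-step estimator).** At $\rho=\hat r$, compute admissible weights with the second tuning in Section 3.1. Put $H_\rho=\ell_0\,\hat t\,\Omega_\rho$ and
$$h_\rho(y)=\frac1V\sum_{j=3}^K\Big\{\sum_va_v^{\rho,u_j}\ell_v(y)\Omega_\rho(y-v)-\ell_0(y)\Omega_\rho(y)\Big\}u_j .$$
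Return $\tilde r=\hat r+\Gamma[H_{\hat r}]^{-1}\Gamma[h_{\hat r}]$.

### 2.4 Extension to unknown community labels

When $d=o(\log n)$, a fraction $n^{-o(1)}$ of the nodes are isolated, so exact recovery is impossible and label errors must be accounted for. The NSBM permits this because columns of $\tilde A$ in the same community are identically distributed. Labels inferred from incoming nominations thus share a confusion matrix, which can be estimated and inverted.

The next algorithm combines refinement of a spectral clustering (Gao et al., 2017), estimation of error rates from repeated labels (Dawid and Skene, 1979), and unbiased correction for label noise (Natarajan et al., 2013).

**Algorithm 3 (Label correction).** Assign the nodes independently and uniformly to six groups $I_0,\dots,I_5$.

1. Keep the rows of $\tilde A$ in $I_0$, and set to zero the rows and columns with more than $4d/\kappa'$ ones ($\kappa'$ is from Assumption 3). Apply approximate $K$-means to the top $K$ right singular vectors, as in the Right SC algorithm of Li, Levina and Zhu, to obtain labels $\tilde c$.
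2. For $a=1,\dots,4$, let $Y^a_{jk}=\sum_{i\in I_a:\,\tilde c_i=k}\tilde A_{ij}$. Let $\hat\nu_l$ be the average of the vectors $Y_j^4$ with $\tilde c_j=l$. For $a=1,2,3$, let $\hat c^a_j$ be the index of the center $\hat\nu_l$ nearest to $Y_j^a$, taking the smallest index in a tie.
3. Fit $\sum_k\pi_kM^1_{l_1k}M^2_{l_2k}M^3_{l_3k}$ to the frequency table of $(\hat c^1_j,\hat c^2_j,\hat c^3_j)$ by minimum distance. The columns of each $M^a$ sum to one, and $M^a$ ranges over a small fixed neighborhood of the identity. Let $\hat z_j$ be column $\hat c_j^1$ of $(\hat M^1)^{-1}$.
4. For $i\in I_5$, let $E_i$ consist of $i$ and its nominees. With $N_i(c')$ denoting the counts under a labeling $c'$, set
$$\hat g_i=\sum_{c':E_i\to\{1,\dots,K\}}\mathbf 1(c'_i=1)\,g(N_i(c'))\prod_{j\in E_i}\hat z_j(c'_j).$$
5. Repeat for the six cyclic shifts of the groups, aligning the initial clusterings by maximal agreement. Return $\hat\Gamma[g]=n^{-1}\sum_i\hat g_i$, and $\hat\pi$ from the first run.

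Without labels, we run Algorithms 1 and 2 with $\hat\Gamma$ in place of $\Gamma$ and $n\hat\pi_l$ in place of $n_l$.

## 3 Theoretical properties

### 3.1 The optimal rate and the degree threshold

**Assumption 1.** We have $n_l\ge\kappa n$ for all $l$, $1\le d\le n^{1/3}$ and $|r|\le r_{\max}$. For $i\in G_1$, $n\theta_i/d\in\Theta$ and $t_i\in T$, where $\Theta\subset(0,\infty)$ and $T\subset\mathbb R\setminus\{0\}$ are fixed compact intervals of positive length.

The preferences are otherwise arbitrary. We study accuracy near a fixed point $r^*$.

**Assumption 2.** We have $|r^*|<r_{\max}$. For some $\gamma\in(0,1)$ and $\tau\ge0$, all nonzero $v\in\mathbb Z^s$ and all integers $q\ge1$,
$$\|r^*\cdot v\|\ge\frac{\gamma}{|v|^s\log^\tau(e|v|)},\qquad \|qr^*\|^s\ge\frac{\gamma}{q\log^\tau(eq)} .$$

By the Borel–Cantelli lemma, for any $\tau>1$ almost every $r^*$ satisfies these inequalities for some $\gamma$. The case $\tau=0$ is that of badly approximable vectors (Cassels, 1957), which for $K=3$ include all quadratic irrationals.

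Below, $c$ and $C$ are positive constants that depend only on $K$ and the constants in the assumptions, and may change from line to line. Define
$$L_\pm=\frac{\log n}{(\log\log n)^{1\mp\tau}},\qquad w(x)=\min\{(x/d)^{1/(K-2)},\,x^{1/(K-1)}\},$$
$$\Phi(x)=x\log(1+x/d),\qquad \Psi(x)=\Phi(w(x)).$$

**Tuning.** Choose $\alpha\in(0,1]$ so that Assumption 1 implies $\mu_{il}\ge4\alpha d$. Take

- in Algorithm 1, $W=\lceil\max\{\sqrt d,\,C_2w(L_+)\}\rceil$ and $V=3sW$;
- in Algorithm 2, $W=\lceil\max\{d^{1/4},\,C_2w(L_+)\}\rceil$ and $V=\lceil(W\sqrt d)^{1/2}\rceil$.

In both cases $m=\lfloor\alpha d\rfloor+V$, $D=\lfloor\alpha d\rfloor+C_1V$, and $J$ is the least positive integer with $(Rm)^J/J!\le n^{-2}$. The constants $C_1,R,C_2$ are large integers, chosen in this order. The tuning uses $d$ and the constants in the assumptions, but not $r^*$.

We measure difficulty by the *resolution* $\Delta_n(r^*)$. It is the infimum of those $\Delta$ for which some test of $r=r^*$ against $|r-r^*|\ge\Delta$, given the labels, has both error probabilities at most $1/4$ throughout Assumption 1.

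**Theorem 1 (Optimal rate).** Under Assumptions 1 and 2, for all large $n$,
$$\frac{c\,e^{c\Psi(L_-)}}{\sqrt{nd}}\le\Delta_n(r^*)\le\frac{C\,e^{C\Psi(L_+)}}{\sqrt{nd}} .$$
Moreover, $\hat r-r=O_P(e^{C\Psi(L_+)}/\sqrt{nd})$, uniformly over the preferences and over $|r-r^*|\le n^{-1/4}$.

The lower bound compares $r^*$ with one other point of this neighborhood. It therefore also bounds the local minimax error of every estimator.

**Corollary 1 (Degree threshold).** Under Assumptions 1 and 2, $\Delta_n(r^*)\asymp(nd)^{-1/2}$ if $d\gtrsim L_+^{2/K}$, and $\sqrt{nd}\,\Delta_n(r^*)\to\infty$ if $d=o(L_-^{2/K})$. In particular, for badly approximable $r^*$,
$$\Delta_n(r^*)\asymp\frac1{\sqrt{nd}}\quad\text{if and only if}\quad d\gtrsim\Big(\frac{\log n}{\log\log n}\Big)^{2/K}.$$

For badly approximable $r^*$, write $L=\log n/\log\log n$. Theorem 1 then has three regimes.

| Average degree | Order of the exponent $\Psi(L)$ |
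|---|---|
| $d\ge L^{2/K}$ | at most $1$ |
| $L^{1/(K-1)}\le d\le L^{2/K}$ | $(L^2/d^K)^{1/(K-2)}$ |
| $1\le d\le L^{1/(K-1)}$ | $L^{1/(K-1)}\log(1+L^{1/(K-1)}/d)$ |

**Remark 1.** Some arithmetic condition is necessary. If $r^*$ is rational, then $\Delta_n(r^*)=O((nd)^{-1/2})$ at every degree, because the preferences can be eliminated exactly (Appendix A.3).

### 3.2 Efficiency above the threshold

**Theorem 2 (Efficiency).** Let Assumptions 1 and 2 hold, and let $d/L_+^{2/K}\to\infty$. Along every sequence of parameters with $|r-r^*|\le n^{-1/4}$,
$$\mathcal I_n^{1/2}(\tilde r-r)\to N(0,I_s)\quad\text{in distribution}.$$

The proof also shows that $nd\,\Gamma[H_{\hat r}]$ estimates $\mathcal I_n$ with vanishing relative error, so Wald confidence regions are valid.

To dispense with the labels, we add a signal condition of the kind used in Theorem 2 of Li, Levina and Zhu.

**Assumption 3.** All $\lambda_i$ are positive. For a constant $\kappa'>0$, $n\max_{ij}\tilde P_{ij}\le d/\kappa'$, and the $K$th singular value satisfies $\sigma_K(\tilde P)\ge\kappa'd$.

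**Theorem 3 (Unknown labels).** Let Assumptions 1–3 hold, and let $d/L_+^{1/(K-1)}\to\infty$. Up to a permutation of the community names, the rate for $\hat r$ in Theorem 1 holds when Algorithm 3 replaces the labels. If $d/L_+^{2/K}\to\infty$, so does Theorem 2, with the same matrix $\mathcal I_n$.

For small $\kappa'$, Assumption 3 does not remove the lower bound. The priors in its proof give almost all nodes of $G_1$ the same preferences and leave the other rows free. They satisfy Assumption 3 with probability tending to one if the other communities are homogeneous, with rows of $B$ close to those of the identity.

## 4 Discussion

For almost all connection ratios, efficient estimation under the NSBM becomes possible at degree $(\log n)^{2/K+o(1)}$. The unknown preferences determine this threshold. Unknown labels affect neither the threshold nor the limiting variance.

The results concern the ratios, and not the individual preferences or the scale of each row of $B$. They are asymptotic, and we have not optimized the constants or tested the algorithms numerically. For typical ratios that are not badly approximable, our bounds on the threshold differ by a power of $\log\log n$. The rate with unknown labels at degrees below those in Theorem 3 also remains open.

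## Appendix A: Proofs

The Kullback–Leibler divergence of $\mathrm{Bin}(k,x)$ from $\mathrm{Poisson}(kx)$ is at most $x^2/(1-x)$ (Kontoyiannis et al., 2005, Theorem 1). Summed over all counts, this is $O(d^2/n)=o(1)$. By Pinsker's inequality, we may treat the counts as independent Poisson variables in Sections A.1–A.4.

We take $n$ large throughout. We often use $\Phi(x)\le x^2/d$, and $\Phi(ax)\le a^2\Phi(x)$ for $a\ge1$.

### A.1 The lower bound

**Lemma 1.** Let $\phi_1,\dots,\phi_k$ be the Lagrange polynomials for $k\ge2$ equally spaced points $x_j$ spanning a fixed interval $I$. For $\zeta\in\mathbb C$ and entire $f$,
$$\sum_j|\phi_j(\zeta)|\le\{C(1+|\zeta|)\}^k,\qquad\Big|f(\zeta)-\sum_j\phi_j(\zeta)f(x_j)\Big|\le\frac{\{C(1+|\zeta|)\}^k}{k!}\sup|f^{(k)}|,$$
where the supremum is over the convex hull of $I\cup\{\zeta\}$.

*Proof.* With $h=|I|/(k-1)$, we have $|\phi_j(\zeta)|\le\{(C+|\zeta|)/h\}^{k-1}/\{(j-1)!(k-j)!\}$. Summing by the binomial theorem gives the first bound. The second is the Hermite–Genocchi bound on the interpolation remainder. ∎

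**Proof of the lower bound in Theorem 1.** We compare two mixtures, as in moment-matching lower bounds (see Wu and Yang, 2016). The idea is that a change in $r$ looks like a periodic function of $S_{r^*}(N)$, which a small change in the distribution of preferences can imitate.

Fix an allowed pair $(\theta^0,t^0)$, and write $S=S_{r^*}$. Let $p_{\theta,t}$ and $p'_{\theta,t}$ be the laws of one count vector at $r^*$ and at $r^*+\delta u_3$. Let $p,p'$ be these laws at $(\theta^0,t^0)$, and let $\mu$ be the mean of $p$. With $H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$,
$$H^2(p_{\theta,t},p'_{\theta,t})\le Cd\delta^2 .\tag{3}$$
This already gives $\Delta_n(r^*)\ge c/\sqrt{nd}$.

In this proof, let $W=\epsilon w(L_-)$ for a small constant $\epsilon$. If $W<\sqrt d$, then $\Psi(L_-)\le\epsilon^{-2}$ and we are done. Otherwise $d\le(\log n)^{2/3}$ and $1\le W\le\sqrt{\log n}$. Put $Q=\lceil\gamma^{-1}(2W)^s\log^\tau(2eW)\rceil$. Then $Q\ge2W$. Since $(d+W)W^s\le2\epsilon L_-$,
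$$(d+W)Q\log Q\le C\epsilon\log n.\tag{4}$$

Take $\delta=\epsilon'e^{\epsilon'\Phi(W)}/\sqrt{nd}=n^{-1/2+o(1)}$, where $\epsilon'$ is another small constant. Let
$$\mathcal B=\{y:|y-\mu|\le W\},\qquad m_0=\lceil\mu_++KW\rceil,\qquad M=\lceil20\log n/\log\log n\rceil .$$
We have $y_+\le m_0\le M$ on $\mathcal B$. For all parameters, $\mathbb P(N_+>M)\le(Cd/M)^M\le n^{-4}$. The function $\xi=p'/p-1$ depends only on $y_3$, and $|\xi(y)|\le C\delta(1+|y-\mu|)$ when $y_+\le M$.

*Step 1: a periodic representation.* By Assumption 2, the points $S(y)\bmod1$ for distinct values of $y_\perp$, $y\in\mathcal B$, are $1/Q$-separated. The Fejér kernel
$$F(x)=\Big(\frac{\sin2\pi Qx}{2Q\sin\pi x}\Big)^2$$
has degree less than $2Q$, and satisfies $F(0)=1$ and $0\le F(x)\le\min\{1,(4Q\|x\|)^{-2}\}$.

The interpolation matrix for the translates of $F$ at these points has off-diagonal row sums at most $2\sum_{k\ge1}(4k)^{-2}<1/2$. The translates also sum to at most 3 everywhere. Hence there is a real trigonometric polynomial $\psi$ of degree less than $2Q$ with
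$$\psi(S(y))=\xi(y)\ \text{ on }\mathcal B,\qquad\sup|\psi|\le C\delta W .$$

*Step 2: imitation through $t$.* Take $k_0=C'm_0Q$ equally spaced points $t^{(j)}$ spanning $T$, where $C'$ is a large integer. Apply Lemma 1 on $T-t^0$ to $\zeta\mapsto e^{\zeta x}$, at $\zeta=2\pi\mathrm ik$ with $|k|<2Q$. For $|x|\le(1+r_{\max})m_0$, the remainder is at most
$$(CQm_0)^{k_0}e^{Cm_0}/k_0!\le e^{-k_0}.$$
Sum over the Fourier coefficients of $\psi$ and take real parts. This gives $\tilde\psi(x)=\sum_ja_je^{(t^{(j)}-t^0)x}$ with, on the same range,
$$|\tilde\psi-\psi|\le C\delta WQe^{-k_0}\le C\delta e^{-\Phi(W)} .$$
Also $\sum|a_j|\le C\delta WQ(CQ)^{k_0}\le n^{-1/3}$, by (4), once $\epsilon$ is small.

*Step 3: truncation through $\theta$.* Take $M+1$ equally spaced values $\theta^{(k)}$ spanning the allowed interval. Form the Lagrange polynomials for the points $\theta^{(k)}/\theta^0$, and let $b_k$ be the sum of the coefficients of degree at most $m_0$ in the $k$th one. Then
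$$\sum_kb_k(\theta^{(k)}/\theta^0)^j=\mathbf 1(j\le m_0)\qquad(0\le j\le M).$$
Lemma 1 and Cauchy's estimate give $\sum|b_k|\le(M+1)^2C^{M+1}=n^{o(1)}$.

Let the signed measure $\nu$ put mass $a_jb_k\exp\{\mu_+(\theta^{(k)},t^{(j)})-\mu_+\}$ at $(\theta^{(k)},t^{(j)})$. Its total variation is at most $n^{-1/4}$. Writing $p_\nu=\int p_{\theta,t}\,d\nu$, we have
$$p_\nu(y)=p(y)\,\tilde\psi(S(y))\,\mathbf 1(y_+\le m_0)\qquad\text{for }y_+\le M .$$

*Step 4: comparison.* Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition. We compare $p+p_{\nu^+}=(p+p_\nu)+p_{\nu^-}$ with $p'+p'_{\nu^-}$. On $\{y_+\le M\}$, both $|p_\nu/p|$ and $|\xi|$ are below $1/2$. Subadditivity of $H^2$ and (3) bound the squared distance by
$$\sum_{y_+\le M}p\,(p_\nu/p-\xi)^2+Cn^{-1/4}d\delta^2+Cn^{-4}.$$
The last two terms are $o(1/n)$. By Steps 1 and 2, the first is at most
$$C\delta^2e^{-2\Phi(W)}+C\delta^2\,\mathbb E\big[|N-\mu|^2\mathbf 1(|N-\mu|>W)\big]\le Cd\delta^2e^{-c\Phi(W)} .$$
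The last step uses Cauchy–Schwarz, $\mathbb E|N-\mu|^4\le Cd^2$ and Bennett's inequality. For small $\epsilon'$, the total is at most $1/(25n)$.

Both measures have mass at least one. Normalizing them projects their square roots onto the unit ball of $\ell^2$, so it does not increase $H$.

Now draw the preferences in $G_1$ independently, from the prior proportional to a unit mass at $(\theta^0,t^0)$ plus $\nu^+$ under $r^*$, and plus $\nu^-$ under $r^*+\delta u_3$. The two laws of the counts are within $1/5$ in total variation. No test then has both errors at most $1/4$, so $\Delta_n(r^*)\ge\delta$. Finally, $\Phi(W)\ge\epsilon^2\Psi(L_-)$. ∎

### A.2 Existence of admissible weights

The next lemma is a form of the classical transference principle (Cassels, 1957, Chapter V).

**Lemma 2.** There is $C_0=C_0(s)$ with the following property. Let $Q\ge1$ and $W>C_0$, and suppose $\|qr\|>C_0/W$ for $1\le q\le Q$. Then for all $x\in\mathbb R$ and $z\in\mathbb R^s$, there is $(v_2,v_\perp)\in\mathbb Z^{1+s}$ with $|v_2+r\cdot v_\perp-x|\le C_0/Q$ and $|v_\perp-z|\le W$.

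*Proof.* Fix a real Schwartz function $\varphi\ne0$ on $\mathbb R^{1+s}$ whose Fourier transform is supported in $[-\frac12,\frac12]^{1+s}$. For large $C_0$, the function $\chi(y)=(C_0^2-\sum y_j^2)\varphi(y)^2$ has positive integral. Its Fourier transform is supported in $[-1,1]^{1+s}$.

Consider the lattice of points $(Q(v_2+r\cdot v_\perp),\,C_0v_\perp/W)$. Its dual consists of the points $(q/Q,\,W(k-qr)/C_0)$ with $q\in\mathbb Z$ and $k\in\mathbb Z^s$. By hypothesis, no nonzero dual point lies in $[-1,1]^{1+s}$. Poisson summation shows that $\chi$ has a positive sum over every translate of the lattice. Every translate therefore meets the ball of radius $C_0$. ∎

**Lemma 3.** Let $R,m\ge1$ and $\sigma\ge R\log(em\sigma)$, and let $k$ be an integer with $1\le k\le m\sigma/12$. Suppose a finite set $X\subset[-m,m]$ comes within $1/(200\sigma)$ of every point of $[-m,m]$. Then there are weights with $\sum_{x\in X}|a_x|e^{R|x|}\le2$ such that $\sum_{x\in X}a_xf(x)=f(0)$ for all polynomials $f$ of degree at most $k$.

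*Proof.* By the Hahn–Banach theorem, it suffices to show that $|f(x)|\le e^{R|x|}$ on $X$ implies $|f(0)|\le2$. Assume $f\ne0$, and put
$$F(x)=f(x)\Big(\frac{\sin(6x/m)}{6x/m}\Big)^{2k},\qquad\omega(x)=R\min(|x|,m),\qquad A=\sup_{\mathbb R}|F|e^{-\omega}.$$
The function $F$ is entire, of exponential type at most $\sigma$, and bounded on $\mathbb R$.

On $[-m/6,m/6]$ we have $|f|\le Ae^{Rm/6}(\sin1)^{-2k}$. Chebyshev's growth inequality extends this bound outside that interval at the cost of a factor $(12|x|/m)^k$. For $|x|\ge m$ it follows that
$$|F(x)|\le Ae^{Rm/6}\Big(\frac{m}{3|x|\sin^21}\Big)^k\le\tfrac12Ae^{\omega(x)} .$$
So the supremum $A$ is attained at some $x_0\in[-m,m]$.

Let $\xi$ be a standard Cauchy variable. The Poisson inequality for bounded functions of exponential type (Boas, 1954, Chapter 6) states that
$$\log|F(x+\mathrm iy)|\le\sigma|y|+\mathbb E\log|F(x+|y|\xi)| .$$
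For $|y|\le1/\sigma$,
$$\mathbb E\,\omega(x+|y|\xi)-\omega(x)\le R\,\mathbb E\min(|\xi|/\sigma,m)\le(R/\sigma)\log(em\sigma)\le1 .$$
Since also $R\le\sigma$, we get $|F(z)|\le e^3|F(x_0)|$ on the disc $|z-x_0|\le1/\sigma$.

Choose $x\in X$ within $1/(200\sigma)$ of $x_0$. Schwarz's lemma gives $|F(x)|\ge(1-e^3/100)|F(x_0)|$. Hence
$$1\ge|F(x)|e^{-\omega(x)}\ge(1-e^3/100)e^{-1/200}A\ge A/2,$$
and $|f(0)|=|F(0)|\le A\le2$. ∎

**Lemma 4.** Let Assumptions 1 and 2 hold. Use the tuning of Algorithm 1, or that of Algorithm 2 with $d/L_+^{2/K}\to\infty$. Then admissible weights exist for every $u$ and every $\rho$ with $|\rho-r^*|\le2n^{-1/4}$.

*Proof.* Both tunings satisfy
$$(d+W)W^s\ge C_2L_+,\quad d\le W^4,\quad W\le V\le Cn^{1/6},\quad c(d+W)\le m\le CW^4 .$$
In particular, $2W^{s+4}\ge L_+$. Let $Q=\min\{cW^s/\log^\tau(eW),\,\log^2n\}$, with $c$ small enough that Assumption 2 gives the hypothesis of Lemma 2 for $r^*$. Treating $W\le\log^3n$ and $W>\log^3n$ separately, we obtain
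$$\log Q\ge c\log\log n,\qquad \frac{Q}{\log(mQ)}\to\infty,\qquad mQ\ge\frac{cC_2\log n}{\log\log n},$$
where $c$ does not depend on $C_2$.

By Lemma 2, the values $S_{r^*}(v)$ with $v_+=0$ and $|v_\perp-Vu|\le W$ come within $C_0/Q$ of every real number. Replacing $r^*$ by $\rho$ moves them by $O(n^{-1/12})$. Lemma 3 therefore applies to the values $S_\rho(v)$ in $[-m,m]$, with $\sigma=cQ$ and $k=\lfloor m\sigma/12\rfloor$.

For large $C_2$, we have $(Rm)^k/k!\le(C/Q)^k\le n^{-2}$. Thus $k\ge J$, and (2) holds. ∎

### A.3 The upper bound

Every shift in (2) satisfies
$$v=U_\rho v_\perp+S_\rho(v)(-1,1,0,\dots,0),\qquad\text{so}\qquad|v|\le|S_\rho(v)|+CV .\tag{5}$$
Choose $C_1\ge2$ so that $|v|\le D$ and $C_1D\ge4\mu_l$ always hold. From now on, $p=2s+2$.

**Lemma 5.** We have $\mathbb E\ell_0(N)\ge ce^{-C\Phi(V)}$ and
$$\|\ell_v(N)\|_p\le C\exp\{tS_r(v)+C\Phi(V)+C|S_\rho(v)|\}.$$
If $V\le d$, then also $\sup\ell_v\le e^{C|v|}$. The constants do not depend on $R$ or $C_2$.

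*Proof.* If $2D\le\mu_l$, then $\mathbb P(N_l\ge2D)\ge1/2$ and $\mathbb P(N_l>C_1D)\le1/4$. Otherwise $\mu_l<2D\le4C_1V$, and
$$\mathbb P(N_l=2D)\ge e^{-\mu_l}\{\mu_l/(2D)\}^{2D}\ge e^{-C\Phi(V)} .$$
This proves the first claim.

Where it is nonzero, $e^{-tS_r(v)}\ell_v(y)$ is a product of $\sum_l|v_l|$ factors $(k/\mu_l)^{\pm1}$. Each $k$ lies between $y_l-v_l$ and $y_l$, and hence in $[D,(C_1+1)D]$.

If $V>d$, there are at most $CV$ factors, each with logarithm at most $C\log(1+V/d)$. The product is then at most $e^{C\Phi(V)}$.

If $V\le d$, each logarithm is at most $C\min\{1,(|y-\mu|+|v|)/d\}$. This gives the supremum bound. Since $|v|\le Cd$, the Poisson moment generating function bounds the $L^p$ norm of the product by $Ce^{C|v|^2/d}$. Finally, (5) and $m\le2d$ give $|v|^2/d\le C\Phi(V)+C|S_\rho(v)|$. ∎

**Proof of the upper bounds in Theorem 1.** Suppose $\rho$ has admissible weights, and let $\delta=r-\rho$. By (1),
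$$\mathbb Eg_{\rho,u}(N)=\{1-A(t)\}\,\mathbb E\ell_0(N),\qquad A(t)=\sum_va_ve^{tS_r(v)} .$$
Taylor's theorem and (2) give $|\sum a_ve^{tS_\rho(v)}-1|\le2(Rm)^J/J!\le2n^{-2}$ for $|t|\le R$. With $b=sW|t||\delta|$, it follows that
$$\big|e^{-tV\delta\cdot u}A(t)-1\big|\le2n^{-2}+2(e^b-1).\tag{6}$$

If $|\delta|\le\eta$, then $|1-A(t)|\le C/\sqrt n$ and $|t\delta\cdot v_\perp|\le C$ for every $u$.

For general $\delta$, choose $u$ with $t\delta\cdot u=-|t||\delta|$. The same $u$ works for all $t\in T$. Since $V=3sW$, we have $t\delta\cdot v_\perp\le0$ for every shift, and
$$A(t)\le e^{-3b}(2e^b-1)+2n^{-2}\le e^{-b}+2n^{-2}.$$

In both cases, Lemma 5 and (2) give $\|g_{\rho,u}(N)\|_p\le Ce^{C\Phi(V)}$ when $R$ is large. The Marcinkiewicz–Zygmund inequality now yields two facts, with $\Lambda=Ce^{C\Phi(V)}=n^{o(1)}$.

(i) If $|\delta|\le\eta$, then $\|\Gamma[g_{\rho,u}]\|_p\le\Lambda/\sqrt n$ for every $u$.

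(ii) If $|\delta|\ge\eta$, then for some $u$, $\Gamma[g_{\rho,u}]$ is within $\Lambda/\sqrt n$ in $L^p$ of a number that is at least $\min(1,W|\delta|)/\Lambda$.

Fix $x\ge1$. In case (i), $\mathbb P\{\mathcal M(\rho)>x\Lambda/\sqrt n\}\le2sx^{-p}$. If $|\delta|\ge2x\Lambda^4\eta$, then (ii) gives
$$\mathbb P\{\mathcal M(\rho)\le x\Lambda/\sqrt n\}\le(2\Lambda^2\eta/|\delta|)^p+(2\Lambda^2/\sqrt n)^p .\tag{7}$$
By Lemma 4 we may take $\rho=r^*$. For a large constant $x$, the test that rejects when $\mathcal M(r^*)>x\Lambda/\sqrt n$ shows that
$$\Delta_n(r^*)\le C\Lambda^4\eta\le Ce^{C\Psi(L_+)}/\sqrt{nd}.$$

For the estimator, Lemma 4 ensures that a grid point within $\eta$ of $r$ is kept. Sum (7) over the kept points with $|\delta|\ge2x\Lambda^4\eta$. The first terms sum to at most $C\Lambda^{2p}(x\Lambda^4)^{s-p}\le Cx^{-2}$. The grid has $O(n^s)$ points, so the second terms sum to $o(1)$. Hence
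$$\mathbb P(|\hat r-r|\ge2x\Lambda^4\eta)\le Cx^{-2}+o(1).\qquad∎$$

**Proof of Corollary 1 and Remark 1.** We have $a\log(1+a)\le\Phi(a\sqrt d)\le a^2$ for $a>0$. So $\Psi(x)$ is bounded if $x\lesssim d^{K/2}$, and diverges if $x/d^{K/2}\to\infty$. The corollary follows, using subsequences for the "only if" statement.

If $r^*$ has common denominator $q$, take $W=\max(q,\lceil\sqrt d\rceil)$ and $V=3sW$. For each $u$, some shift has $v_\perp\in q\mathbb Z^s$ and $S_{r^*}(v)=0$. A unit weight on it is admissible. The test above then applies with $\Lambda=O(1)$. ∎

### A.4 Efficiency

**Proof of Theorem 2.** Here $w(L_+)=o(\sqrt d)$. The grid of Algorithm 1 thus has mesh of order $(nd)^{-1/2}$, and $\hat r-r=O_P((nd)^{-1/2})$. With probability arbitrarily close to one, $\hat r$ is among a bounded number of grid points. By this discretization argument of Le Cam, it suffices to expand the estimator at a deterministic $\rho$ with $\delta=r-\rho=O((nd)^{-1/2})$.

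The tuning of Algorithm 2 has $W=o(V)$ and $V=o(\sqrt d)$. On $\mathcal X$, the matrix $\Omega_\rho(x)$ is bounded, $C/d$-Lipschitz in $x$ and $C$-Lipschitz in $\rho$.

Put $Z_l=N_l/\mu_l-1$. On the event $|Z|\le1/8$, we have $N-v\in\mathcal X$ for all $|v|\le D$. The complement has probability at most $Ce^{-cd}$. Since $\sup|h_\rho|\le Ce^{CV}$ by Lemma 5, it contributes negligibly in $L^2$.

*Mean.* For $u=u_j$, inequality (6) gives $\{A(t)-1\}/V=t\delta_j+o((nd)^{-1/2})$. By (1),
$$\mathbb Eh_\rho(N)=t\,\Omega_r(\mu)\,\delta+o((nd)^{-1/2}).\tag{8}$$

*Fluctuation.* On $|Z|\le1/8$, the product representation in Lemma 5 gives
$$\ell_v(N)=e^{tS_r(v)}\exp\{v\cdot Z+O(|v||Z|^2+|v|^2/d)\}.$$
Expand the second exponential and use the Lipschitz bound on $\Omega_\rho$. Then $\ell_v(N)\Omega_\rho(N-v)$ differs from $e^{tS_r(v)}(1+v\cdot Z)\Omega_\rho(N)$ by at most $C(V^2/d)e^{C|S_\rho(v)|}$ in $L^2$ on this event. The constant in the exponent does not depend on $R$.

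By (5), $v=VU_\rho u_j+O(W+|S_\rho(v)|)$. Sum against the weights, using (2) and (6), and divide by $V$. We find that $h_\rho(N)$ differs from $\Omega_\rho(N)U_\rho^TZ$ on this event by
$$O\Big(\frac Vd+\frac W{V\sqrt d}+|\delta|+n^{-2}\Big)=o(d^{-1/2})$$
in $L^2$. Therefore
$$\|h_\rho(N)-\Omega_r(\mu)U_r^TZ\|_2=o(d^{-1/2}).\tag{9}$$

Both (8) and (9) are uniform in the preferences. Put $\bar{\mathcal I}=\mathcal I_n/(nd)=n^{-1}\sum_{i\in G_1}t_i\Omega_r(\mu_i)$, whose eigenvalues are bounded away from zero and infinity. Use (8) for the mean, and (9) with independence for the centered sum. This gives
$$\Gamma[h_\rho]=\bar{\mathcal I}\delta+\Xi+o_P((nd)^{-1/2}),\qquad\Xi=\frac1n\sum_{i\in G_1}\Omega_r(\mu_i)U_r^TZ_i .$$
Chebyshev's inequality gives $\Gamma[H_\rho]=\bar{\mathcal I}+o_P(1)$. Hence $\tilde r-r=\bar{\mathcal I}^{-1}\Xi+o_P((nd)^{-1/2})$.

The vector $\Xi$ does not depend on $\rho$, and has mean zero and covariance $\bar{\mathcal I}/(nd)$. Since $\mathbb E|\sqrt dZ_i|^4\le C$, Lyapunov's theorem completes the proof. ∎

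### A.5 Unknown community labels

We return to the Bernoulli network, and write $\pi_l=n_l/n$.

**Lemma 6.** Let Assumptions 1 and 3 hold, with $d^K\ge\log n$. There is an event $\mathcal E$ of probability $1-o(1)$ such that, after a permutation of the community names:

(a) on $\mathcal E$, $|\hat\pi-\pi|\le e^{-cd}/\sqrt n$, and $|\hat\Gamma[g]|\le2\sup|g|$ for all $g$;

(b) for each fixed bounded $g$, $\|(\hat\Gamma[g]-\Gamma[g])\mathbf 1_{\mathcal E}\|_p\le e^{-cd}\sup|g|/\sqrt n$.

*Proof.* It suffices to treat one of the six runs. Write $\tilde P_{il}$ for the common value of $\tilde P_{ij}$, $j\in G_l$.

*Initial labels.* The squared nonzero singular values of $\tilde P$ are the eigenvalues of the $K\times K$ matrix $(\sqrt{n_ln_{l'}}\sum_i\tilde P_{il}\tilde P_{il'})$. Restricting the sum to $I_0$ gives one sixth of this matrix plus $o_P(d^2)$. The retained rows thus have $K$th singular value at least $cd$ with high probability.

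Le et al. (2017, Theorems 1.1 and 2.1) prove the following for graphs on $n$ vertices with independent edges of probability at most $d_0/n$. After the vertices of degree above $2d_0$ are removed, the adjacency matrix is within $O(\sqrt{d_0})$ of the original expectation in operator norm, with high probability. Apply this to the bipartite graph of senders and receivers.

The right singular vectors then have squared Frobenius error $O(1/d)$, up to rotation. Their population rows are constant on communities and $c/\sqrt n$-separated. The $K$-means bound of Lei and Rinaldo (2015, Lemma 5.3) limits the number of errors to a constant times the squared error divided by the squared separation. So $\tilde c$ has $O(n/d)$ errors, and the six runs are aligned consistently.

*Refined labels.* Let $\nu_{lk}=\frac16\sum_{i\in G_k}\tilde P_{il}$. For $l\ne l'$, apply $\tilde P$ to the vector $\mathbf 1_{G_l}/n_l-\mathbf 1_{G_{l'}}/n_{l'}$, which lies in its row space. This gives $\sum_i(\tilde P_{il}-\tilde P_{il'})^2\ge cd^2/n$, and hence $\sum_i|\tilde P_{il}-\tilde P_{il'}|\ge cd$. Since all $\lambda_i>0$, these differences have constant sign on each $G_k$. Therefore $|\nu_l-\nu_{l'}|\ge cd$.

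Given the partition and the rows in $I_0$, with high probability $\mathbb EY_j^a=\nu_{c_j}+o(d)$ for all $j$ and $a$. Chebyshev's inequality then gives $\hat\nu_l=\nu_l+o_P(d)$.

Condition also on the rows in $I_4$, and restrict to these events. The labels $\hat c_j^a$ are now independent over $j$ and $a$, and $\mathbb P(\hat c_j^a=l)=M^a_{lc_j}$ for some matrices $M^a$. By Bernstein's inequality, each label is wrong with probability at most $\varepsilon=e^{-cd}$.

*Confusion matrices.* The frequency table has the mean fitted in Step 3, and its entries have variance at most $3\varepsilon/n$. With probability $1-o(1)$, it is within $\varepsilon^{1/3}/\sqrt n$ of its mean.

Parametrize the mean by $\pi_k$ and $X^a_{lk}=\pi_kM^a_{lk}$, $l\ne k$. The cell with $l$ in position $a$ and $k$ in the other two positions equals $X^a_{lk}+O(|X|^2)$. The cell $(k,k,k)$ equals $\pi_k-\sum_{a}\sum_{l\ne k}X^a_{lk}+O(|X|^2)$. At $X=0$, the Jacobian of these cells is thus a fixed invertible matrix.

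The map is therefore bi-Lipschitz on the convex set $\{\pi\in[\kappa,1]^K,\ |X|\le c\}$, over which we fit. It follows that $\hat\pi$ and $\hat M^1$ have errors at most $C\varepsilon^{1/3}/\sqrt n$.

*Correction.* Condition further on the rows in $I_5$. With high probability, each $E_i$ has at most $\bar d=C(d+\log n)\le Cd^K$ elements, and each node lies in at most $\bar d$ of these sets. Let $\mathcal E$ be the intersection of all the events above. On $\mathcal E$, $\sum_l|\hat z_j(l)|\le1+C\varepsilon^{1/3}$. Since $\bar d\varepsilon^{1/3}\to0$, claim (a) follows.

Define $z_j$ and $g_i^\circ$ like $\hat z_j$ and $\hat g_i$, using the true $M^1$. Telescoping the products gives $|\hat g_i-g_i^\circ|\le C\bar d\varepsilon^{1/3}\sup|g|/\sqrt n$ on $\mathcal E$.

Under the conditioning, the $z_j$ are independent and $\mathbb Ez_j(l)=\mathbf 1(l=c_j)$. Hence
$$\xi_i=g_i^\circ-\mathbf 1(c_i=1)g(N_i)$$
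has mean zero. It is bounded by $3\sup|g|$ always, and by $C\bar d\varepsilon\sup|g|$ when all labels $\hat c_j^1$, $j\in E_i$, are correct. So $\|\xi_i\|_p\le C(\bar d\varepsilon)^{1/p}\sup|g|$.

Greedy coloring splits $I_5$ into at most $\bar d^2$ classes within which the sets $E_i$ are disjoint, and the $\xi_i$ therefore independent. The Marcinkiewicz–Zygmund inequality in each class gives
$$\Big\|\frac1n\sum_{i\in I_5}\xi_i\Big\|_p\le C\bar d^2(\bar d\varepsilon)^{1/p}\frac{\sup|g|}{\sqrt n}.$$
This proves (b). ∎

**Proof of Theorem 3.** The degree condition implies $V=o(d)$ and $d^K\ge\log n$. By Lemma 5 and (2), the functions $g_{\rho,u}$, $h_\rho$ and $H_\rho$ are bounded by $Ce^{CV}=e^{o(d)}$. Replacing $n_l$ by $n\hat\pi_l$ changes them by at most $e^{o(d)}|\hat\pi-\pi|$ in supremum norm on $\mathcal E$.

By Lemma 6 and the linearity of $\hat\Gamma$, each label-free statistic differs from its known-label version by at most $e^{-cd}/\sqrt n$, in $L^p$ restricted to $\mathcal E$. This bound is uniform in $\rho$ and $u$.

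Couple the true counts with Poisson counts, and remove from $\mathcal E$ the event of probability $o(1)$ on which they differ. Facts (i) and (ii) of Section A.3 then hold with norms restricted to $\mathcal E$ and with $\Lambda$ doubled, which gives the rate for $\hat r$. The expansions in Section A.4 change by $o_P((nd)^{-1/2})$, which gives the limit law for $\tilde r$. ∎
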